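\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\size}{\operatorname{size}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\opt}{\operatorname{OPT}}
\newcommand{\Har}{\textsc{Harmonic}}

\title{Parallel Online Bin Packing with Small Items:\\
The Gain from $k$ Copies Is Logarithmic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{$k$-copy algorithm} for online bin packing builds $k$ packings of the same list and pays for the best one. Fekete, Grosse-Holz, Keldenich and Schmidt showed that a few copies beat every single online algorithm, and asked how the ratio of their method depends on $k$. We determine this dependence for the best possible deterministic method when all items have size at most $1/t$. The optimal asymptotic competitive ratio is
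\[
1+\frac1t-(1+o(1))\,\frac{\ln\min\{k,t\}}{t^2}
\qquad\text{as }\min\{k,t\}\to\infty,
\]
with no assumption on how $k$ and $t$ are related.

The lower bound is explicit for all $k,t\ge2$ and extends to algorithms with sublinear advice. For large $t$, no number of copies therefore removes more than a vanishing fraction of the worst-case overhead of Next Fit. The matching upper bound comes from a new family of algorithms, \textsc{Selective Harmonic}.
\end{abstract}

\section{Introduction}

An online algorithm has to commit to its decisions before it knows what they will be worth. One remedy is to follow several plans side by side and keep whichever turns out best. Every additional plan consumes resources, so one would like to know what it buys, and at which point further plans stop paying off.

Fekete, Grosse-Holz, Keldenich and Schmidt~\cite{FGKS} studied this approach for bin packing under the name of $k$-copy algorithms. Their family \textsc{Predictive Harmonic}$_3$ (PH3) beats every single online algorithm with $k=11$ copies, and its ratio tends to $3/2$. They ask how this ratio depends on $k$, and suggest that the distance to the limit shrinks roughly like $1/k$. To see how far such results can be improved, one also needs lower bounds. The ones we know for $k\ge2$ come from advice complexity and do not depend on $k$.

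In this paper we give a lower bound that depends on $k$, together with an algorithm that matches it. Both concern the classical \emph{parametric} version of the problem, in which all items have size at most $1/t$.

\subsection{Our Results}

Let $R_k(t)$ be the infimum of the asymptotic competitive ratios of deterministic $k$-copy algorithms on items of size at most $1/t$. One copy of First Fit or \Har{} achieves $1+1/t$, so we measure the benefit of parallelism by the \emph{gain}
\[
G_k(t):=t^2\Bigl(1+\frac1t-R_k(t)\Bigr).
\]

\begin{theorem}\label{t:main}
There is an absolute constant $C$ such that for all integers $k,t\ge3$, with $\lambda=\ln\min\{k,t\}$,
\[
\lambda-15\ln\lambda-C\ \le\ G_k(t)\ \le\ \bigl(1+\sqrt\lambda\bigr)^2+4 .
\]
The right-hand inequality holds for all $k,t\ge2$.
\end{theorem}

To leading order, the gain is thus $\ln k$ until $k$ reaches $t$, and then it stops growing. Even $o(n)$ bits of advice on lists of $n$ items cannot give a ratio below
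\[
1+\frac1t-\frac{(1+\sqrt{\ln t})^2+4}{t^2}
\]
(Corollary~\ref{c:advice}). For $t=1000$, for example, every such algorithm has a ratio above $1.00098$, while First Fit has ratio $1.001$.

These results do not change the known bounds for unrestricted item sizes. The constant $C$ is large, and our algorithm serves to show that the lower bound is tight; it is not meant for practical use.

\subsection{Related Work on Online Bin Packing}

For unrestricted sizes, Balogh et al.\ proved a lower bound of $1.54278$~\cite{BBDEL-lb} and an upper bound of $1.57829$~\cite{BBDEL-ub}; see~\cite{Martin} for recent work on this gap. For sizes at most $1/t$ with $t\ge2$, Next Fit has ratio at most $1+1/(t-1)$ and First Fit has ratio $1+1/t$~\cite{JDUGG}. \Har{} is due to Lee and Lee~\cite{LL}, and van Vliet~\cite{vV96} analyzed it in the parametric case. Parametric lower bounds for a single algorithm were given by Galambos~\cite{Gal} and van Vliet~\cite{vV92}. They use a few possible stopping points of a fixed list, so they do not carry over to many copies.

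Our adversary chooses sizes by the geometric binary search of Balogh et al.~\cite{BBDEL-card,BBDEL-var}. This method lets it decide, after an item has been packed, whether a tiny perturbation of its size will count as large or as small.

\subsection{Related Work on Online Bin Packing with Advice}

Boyar et al.~\cite{BKLL} achieved ratio $3/2$ with logarithmic advice, and Angelopoulos et al.~\cite{ADKRR} achieved $1.47012+\varepsilon$ with constant advice. Like PH3, these algorithms reserve space for items that are yet to come, and so does ours. The same papers give lower bounds of $9/8$ and $7/6$ for sublinear advice by hiding a bit string in the item sizes. Mikkelsen~\cite{Mik} raised the bound to $4-2\sqrt2$ by weighted string guessing; his paper also develops martingale arguments for advice lower bounds. These constructions use items of size close to $1/2$. We are not aware of earlier bounds for advice in the parametric case.

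\subsection{Related Work on Parallel Online Algorithms}

Apart from bin packing~\cite{FGKS}, several simultaneous online solutions have been studied for independent sets~\cite{HIMT} and for makespan minimization~\cite{AH}. From Albers and Hellwig~\cite{AH} we take the idea of giving the copies interleaved geometric sequences of guesses for the optimum.

\section{Preliminaries}

\subsection{\boldmath $k$-Copy Online Algorithms}

A \emph{$t$-list} is a finite list $I$ of items in $(0,1/t]$, where $t\ge2$ is an integer. We write $\size(I)$ for its total size and $\opt(I)$ for the least number of unit bins that hold it. A \emph{$k$-copy algorithm} consists of deterministic online algorithms $A_1,\dots,A_k$, each with its own bins. Its asymptotic competitive ratio on $t$-lists is
\[
\limsup_{N\to\infty}\ \sup\Bigl\{\frac{\min_iA_i(I)}{N}\ \Big|\ I\text{ is a $t$-list with }\opt(I)=N\Bigr\}.
\]
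An algorithm that reads at most $b$ bits of advice on some set of lists can be simulated on that set by $2^b$ copies. Throughout, $\kappa:=\min\{k,t\}$ and $\lambda:=\ln\kappa$.

\subsection{Bin Packing}

We use the following version of \Har. For $t+1\le j\le2t$, the items in $(1/j,1/(j-1)]$ form \emph{class $j$} and are packed $j-1$ to a bin. Items of size at most $1/(2t)$ are packed by Next Fit.

\begin{definition}[Weight and slack]
An item $x$ of class $j$ has \emph{weight} $w(x)=1/(j-1)$. An item $x\le1/(2t)$ has weight $w(x)=2tx/(2t-1)$. The \emph{slack} of an item is $\sigma(x)=(1+1/t)x-w(x)$. Both functions extend additively to lists.
\end{definition}

\begin{lemma}\label{l:harmonic}
\Har{} uses at most $w(I)+t+1$ bins on a $t$-list $I$. Every item satisfies $w(x)\ge x$, and
\[
\sigma(x)\ge
\begin{cases}
\bigl(x-\frac1j\bigr)+\frac{j-1-t}{4t^3}&\text{if $x$ has class $j$,}\\[1mm]
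\frac{x}{3t}&\text{if }x\le\frac1{2t}.
\end{cases}
\]
In particular, $w(I)\le(1+1/t)\opt(I)$.
\end{lemma}

\begin{proof}
At most $t+1$ bins are open, and every closed bin has weight at least $1$. The bound $w(x)\ge x$ is immediate. In class $j$ we have
\[
\sigma(x)=\Bigl(1+\frac1t\Bigr)\Bigl(x-\frac1j\Bigr)+\frac{j-1-t}{tj(j-1)} .
\]
For $x\le1/(2t)$ we have $\sigma(x)=x(t-1)/(t(2t-1))$.
\end{proof}

\section{A Lower Bound for \boldmath $k$ Copies}

The adversary first presents items slightly larger than $1/(t+1)$, of which $t$ fit into a bin. It then presents slightly smaller items that can serve as item number $t+1$, but not in a bin containing a \emph{high} item of the first part. An optimal packing collects the high items in a few bins. For the copies, declaring about a $\lambda/t$ fraction of the items high is enough to spoil almost all bins. We choose these items at random and then repair the choice, as in Alon's bound on hypergraph transversals~\cite{Alon}.

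\begin{theorem}\label{t:lower}
Fix $t\ge2$, let $N\to\infty$, and let $2\le k\le e^{N/(2t)}$. For every $k$-copy algorithm there is a $t$-list $I$ with at most $(t+1)N$ items and $\opt(I)=N$ on which every copy uses at least
\[
\Bigl(1+\frac1t-\frac{(1+\sqrt\lambda)^2+4}{t^2}\Bigr)N-o(N)
\]
bins.
\end{theorem}

\begin{proof}
If $(1+\sqrt\lambda)^2+4\ge t$, take $tN$ items of size $1/t$. Otherwise let
\[
h=\Bigl\lceil\frac{t\sqrt\lambda}{1+\sqrt\lambda}\Bigr\rceil\le t,
\qquad
p=\frac\lambda h\le\frac{\sqrt\lambda(1+\sqrt\lambda)}t<1 .
\]

\emph{Sizes.} The first part has $tN$ items. We maintain an interval $[u^-,u^+]$, initially $[1,1+2^{tN}]$. The next item has size $\frac1{t+1}+(t+1)^{-2u}$, where $u$ is the midpoint of the interval. After all copies have packed it, we label it \emph{high} and set $u^-:=u$, or label it \emph{low} and set $u^+:=u$.

In the end $u^+=u^-+1$. Put $\varepsilon=(t+1)^{-2u^+}\le(t+1)^{-4}$. All items so far lie in $(\frac1{t+1},\frac1t]$. Low items exceed $\frac1{t+1}$ by at most $\varepsilon$, and high items exceed it by at least $(t+1)^2\varepsilon$.

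\emph{Labels.} A copy that opens more than $2N$ bins satisfies the claim, so we only consider the first $2N$ bins of each copy. After an item has been packed, toss a fresh coin that shows heads with probability $p$. On heads, the item is high. On tails it is low, with one exception: if $k\le t$, and in some copy it is the $h$-th item of a bin whose first $h-1$ items are low, then it is high.

Call a bin \emph{lucky} if it receives at least $h$ items of the first part and the coins of its first $h$ items all show tails. Fix a copy and let $L$ be its number of lucky bins. For its $j$-th bin, let $\pi_j=0$ if one of the first $h$ items in it has drawn heads. Otherwise let $\pi_j=(1-p)^{\max\{0,h-n_j\}}$, where $n_j$ is the current number of items in the bin.

Each step changes at most one $\pi_j$. It preserves the conditional expectation of $\pi_j$, because the bin is chosen before the coin is tossed. Hence $\prod_{j\le2N}(1+\pi_j)$ is a martingale. Its final value is at least $2^L$, and $(1-p)^h\le1/\kappa$, so $\mathbb E[2^L]\le e^{2N/\kappa}$. By Markov's inequality,
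\[
\Pr[L\ge4N/\kappa]\le e^{(2-4\ln2)N/\kappa}\le e^{-0.77N/t}.
\]
By a union bound and Chebyshev's inequality, there is an outcome with at most $ptN+o(N)$ heads in which every copy has at most $4N/\kappa$ lucky bins. Fix this outcome.

Let $H$ be the number of high items. Call a bin \emph{clean} if it has at least $h$ low items and no high item. If $k\le t$, there are no clean bins. Moreover, every high item that drew tails is the $h$-th item of a lucky bin, so $H\le ptN+4N+o(N)$. If $k>t$, then $H\le ptN+o(N)$, and every copy has at most $4N/t$ clean bins, because clean bins are lucky. In both cases the number $B$ of clean bins of any copy satisfies
\begin{equation}\label{e:clean}
H/t+B\le(p+4/t)N+o(N).
\end{equation}

\emph{Second part.} We append $F=\lfloor N-H/t\rfloor$ items of size $\frac1{t+1}-t\varepsilon$. Each of them fits with $t$ low items, and the remaining items of the first part can be packed $t$ to a bin. The first part alone needs $N$ bins, so $\opt(I)=N$.

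All items exceed $1/(t+2)$, so no bin holds more than $t+1$ items. A bin with $t+1$ items contains no high item, since $(t+1)^2\varepsilon>t\cdot t\varepsilon$. It is therefore clean, or it contains at least $t+2-h\ge t/(1+\sqrt\lambda)$ items of the second part. If a copy uses $A\le2N$ bins, counting items and applying~\eqref{e:clean} gives
\begin{align*}
tA&\ge tN+F-B-\frac{1+\sqrt\lambda}{t}N\\
&\ge(t+1)N-\frac{(1+\sqrt\lambda)^2+4}{t}N-o(N).\qedhere
\end{align*}
\end{proof}

\begin{corollary}\label{c:advice}
Let $t\ge2$. A deterministic online algorithm that reads $o(n)$ bits of advice on $t$-lists of $n$ items has asymptotic competitive ratio at least $1+1/t-((1+\sqrt{\ln t})^2+4)/t^2$.
\end{corollary}

\begin{proof}
On lists of at most $(t+1)N$ items, it can be simulated by $2^{o(N)}$ copies. Apply Theorem~\ref{t:lower} and use $\lambda\le\ln t$.
\end{proof}

\section{\textsc{Selective Harmonic}}\label{s:sh}

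We now show that the lower bound is tight to leading order. If \Har{} does badly on a list and no simple reservation helps, then almost all items turn out to be just above $1/m$ for some $m$ close to $t$. The task is then to get $m$ items instead of $m-1$ into enough bins. \textsc{Selective Harmonic} (SH) lets the copies group the items in different ways, so that some copy builds many bins that avoid the largest of them.

Put
\[
\ell=\lambda-15\ln\lambda,\qquad\tau=t^{1/\lambda}.
\]
In this section $\kappa$ exceeds a sufficiently large absolute constant. Hidden constants are absolute, and $o(1)$ refers to $\kappa\to\infty$, uniformly in $t\ge\kappa$. Both $\lambda$ and $\tau$ are $t^{o(1)}$. Also $\tau\le et/\kappa$, because $(\ln t-\lambda)(1-1/\lambda)\ge0$.

For now, the algorithms are given an \emph{estimate} $\nu$ with $\nu\le\size(I)<\tau\nu$. Section~\ref{s:parallel} removes this assumption. We write $N=\opt(I)$, so $\nu\le N\le3\tau\nu$. We take $\nu$ to be sufficiently large in terms of $t$; in particular, additive terms that depend only on $t$ are absorbed in $O(N/t^2)$. Our goal is a packing with at most
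\begin{equation}\label{e:goal}
\Bigl(1+\frac1t-\frac{\ell-O(1)}{t^2}\Bigr)N
\end{equation}
bins.

\subsection{Regular Lists}

\Har{} achieves~\eqref{e:goal} unless $w(I)>(1+1/t-\lambda/t^2)N$. We call such a list \emph{critical}. Since $\sigma(I)+(1+1/t)(N-\size(I))=(1+1/t)N-w(I)$, a critical list satisfies
\begin{equation}\label{e:critical}
\sigma(I)<\lambda N/t^2,\qquad\size(I)>(1-\lambda/t^2)N .
\end{equation}
Let $\delta=t^{-2.9}$.

\begin{lemma}\label{l:m}
For every critical list there is an integer $m\in[t+1,\,t+1+16\lambda]$ such that at least $tN/(40\lambda)$ items lie in $(1/m,1/m+\delta]$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:harmonic}, an item $x$ in none of these intervals has $\sigma(x)\ge4\lambda x/t^2$. By~\eqref{e:critical}, such items have total size at most $N/4$. The others have total size at least $N/2$, so there are at least $tN/2$ of them, in at most $16\lambda+1$ intervals.
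\end{proof}

Fix such an $m$, and let $\eta=m\delta\le2t^{-1.9}$.

\begin{definition}[Item types]
An item $x$ is
\begin{itemize}
\item a \emph{filler} if $x\le1/m-\eta$,
\item \emph{short} if $1/m-\eta<x\le1/m$,
\item \emph{tight} if $1/m<x\le1/m+\delta$,
\item \emph{loose} if $1/m+\delta<x\le1/(m-1)$,
\item \emph{big} if $x>1/(m-1)$.
\end{itemize}
Items other than fillers are \emph{proper}. The \emph{deviation} of $x$ is $\dev(x)=|x-1/m|$. A short item is \emph{deep} if $\dev(x)\ge t^{-2.1}$. The \emph{surplus} of a big item is $w(x)-1/(m-1)$; it lies between $1/m^2$ and $16\lambda/t^2$.
\end{definition}

Let $d=\lceil2t^{0.2}\rceil$, $g=\lfloor t^{0.6}\rfloor$ and $Y=\lfloor\nu/\sqrt t\rfloor$. Each of the following patterns fits into a bin:
\begin{enumerate}
\item[(P1)] $m-1$ tight items and a sub-bin of capacity $1/m-\eta$ for fillers;
\item[(P2)] $m-d$ tight items and $d$ deep items;
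\item[(P3)] $m-1$ items, of which at most $g$ are big and the others are tight.
\end{enumerate}
Indeed, the tight items of a bin have total deviation at most $\eta$. For (P2) use $dt^{-2.1}\ge\eta$, and for (P3) use $\eta+g(1/t-1/m)=o(1/m)$.

\begin{definition}[Regular list]
A critical list is \emph{regular} if Next Fit packs its fillers into at most $Y$ sub-bins of capacity $1/m-\eta$, it has fewer than $dY$ deep items, and it has fewer than $gY$ big items.
\end{definition}

\begin{lemma}\label{l:irregular}
Given $\nu$ and $m$, there are three online algorithms such that on every critical list that is not regular, one of them achieves~\eqref{e:goal}.
\end{lemma}

\begin{proof}
Each algorithm reserves $Y$ bins for one pattern, with exactly $g$ big items in the case of (P3). It fills them with the first suitable items, using Next Fit for the sub-bins, and passes all other items to \Har. By Lemma~\ref{l:m} there are at least $mY$ tight items.

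Choose the pattern that belongs to a violated condition. For (P1), the fillers in the reserved bins have weight at least $\lfloor Y/2\rfloor(1/m-\eta)\ge Y/(3t)$. For (P2), each reserved bin has weight at least
\[
\frac{m-d}{m-1}+d\Bigl(\frac1m-\eta\Bigr)\ge1+\frac1{2t}.
\]
For (P3), each has weight at least $1+g/m^2$. In all cases the total weight of the reserved bins exceeds $Y$ by at least $Yt^{-1.4}/2\ge Nt^{-1.9-o(1)}\ge\lambda N/t^2$. Now apply Lemma~\ref{l:harmonic}.
\end{proof}

\begin{lemma}\label{l:regular}
A regular list has at most $4\lambda N$ short items, and their total deviation is at most $N/t^2$. It has between $(1-1/\lambda)mN$ and $mN$ tight items.
\end{lemma}

\begin{proof}
A short item that is not deep has class $m+1$ and slack at least $\frac1{m(m+1)}-t^{-2.1}\ge\frac1{3t^2}$. By~\eqref{e:critical} there are at most $3\lambda N$ of them. There are at most $3Nt^{-0.3}$ deep items. The total deviation is at most $3\lambda Nt^{-2.1}+3Nt^{-0.3}\eta\le N/t^2$.

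A loose item has slack at least $\delta$, so the loose items have total size at most $\lambda Nt^{-0.1}$. Fillers, short items and big items together have size $O(Nt^{-0.9})$. By~\eqref{e:critical}, the tight items have total size between $(1-2\lambda t^{-0.1})N$ and $N$. Each of them lies between $1/m$ and $(1+\eta)/m$.
\end{proof}

\subsection{The Algorithm}

Let $s=\lceil\lambda^2\rceil$, $q=\lceil\lambda^3\rceil$ and $Z_0=\lceil3\lambda\tau\nu/m\rceil$. The different groupings come from the following family of sets.

\begin{lemma}\label{l:family}
There is a family $\mathcal F$ of $O(\lambda^4e^\ell)$ subsets of $\{1,\dots,s^2\}$, each of cardinality $s$, such that every subset of cardinality at most $(\ell+5)s$ is disjoint from some member of $\mathcal F$.
\end{lemma}

\begin{proof}
A uniformly random $s$-subset avoids a given such set with probability at least $(1-\frac{\ell+5}{s-1})^s\ge e^{-\ell-7}$, since $\ell+5\le\lambda\le\sqrt s$. So $\lceil s^2e^{\ell+7}\rceil$ independent samples all fail with probability at most $e^{-s^2}$. There are at most $2^{s^2}$ sets to avoid.
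\end{proof}

We cut the tight items, in order of arrival, into \emph{chunks} of $\lceil m/s\rceil$ items. A \emph{round} consists of $s^2$ consecutive chunks, numbered $1,\dots,s^2$. Let $\beta$ be the largest multiple of the round length that is at most $m\nu/\lambda^4$. We cut the whole list into \emph{blocks} $1,\dots,E$, where block $i<E$ ends with tight item number $i\beta$. The last block $E$ has fewer than $\beta$ tight items and may be empty. For a regular list,
\begin{equation}\label{e:sizes}
\begin{gathered}
\beta=Nt^{1-o(1)},\qquad\lambda^4/2\le E\le t^{o(1)},\\
\lambda N/m\le Z_0\le Nt^{-1+o(1)},\qquad Z_0=O(\lambda N/\kappa).
\end{gathered}
\end{equation}

Short items that arrive early can wait in bins of their own for suitable tight items. The next definition measures what this would earn in a block.

\begin{definition}[Stores and yield]\label{d:stores}
Block $i$ has $Z_0$ \emph{stores}, initially empty. Each short item of the block is assigned to a store of least total deviation among those with fewer than $m$ items, if there is one.

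For $i\le E-2$, let $\theta_i$ be $m$ times the $\lceil\beta/2\rceil$-th smallest deviation of a tight item in block $i+1$. A store of block $i$ is \emph{ready} if it is assigned $m$ short items, or short items of total deviation at least $\theta_i$. Let $\rho_i$ be the number of ready stores. The \emph{yield} $y_i$ is $\rho_i/(m-1)$ plus the total surplus of the big items in block $i$.
\end{definition}

Waiting is harmful near the end of the list, and the algorithm does not know where the end is. It therefore pauses from time to time, according to a counter. Let $T_i=y_1+\dots+y_i$. The \emph{level} of $T_i$ is $\lfloor\log_{1+\lambda^{-2}}T_i\rfloor$, and the level of $0$ is $-\infty$. Let $c_i$ be the number of indices $1\le j\le i$ for which $T_j$ has a higher level than $T_{j-1}$. For $i\le0$, put $T_i=c_i=0$. These quantities depend only on the list, and $c_{i-2}$ is known when block $i$ begins.

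\begin{algo}[\textsc{Selective Harmonic}]
Besides $\nu$ and $m$, the parameters are a set $P\in\mathcal F$, a number $r\in\{1,\lceil\sqrt t\rceil\}$, two residues $a,b$ modulo $q$, and a multiple $\gamma$ of $1/\lambda$ in $[0,20\lambda]$.

Block $i$ is \emph{passive} if $c_{i-2}-a\equiv0,1$ or $2\pmod q$, and \emph{active} otherwise. Independently of this, it is \emph{idle} if $i-b\equiv1,2,3$ or $4\pmod q$. An item that the following rules do not place is passed to \Har, which uses separate bins. This includes all loose items.
\begin{itemize}
\item \emph{Fillers.} At the start, $Y$ bins of pattern (P1) are created and declared \emph{released}. Fillers are packed into their sub-bins by Next Fit.

\item \emph{Candidates.} In each round of a block that is not idle, the first $m-r$ tight items of the chunks with numbers in $P$ go into a new bin, the \emph{candidate} of the round. Their total deviation is its \emph{excess}. The finished candidate joins the \emph{pool}. If the pool then has $Z_0+1$ bins, a bin of largest excess among its bins with fewer than $m$ items leaves the pool and is released.

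\item \emph{Short items.} In an active block $i$, the stores are actual bins, and short items are packed as in Definition~\ref{d:stores}. These stores are released at the end of block $i+1$. In a passive block, a short item $x$ goes into a pool bin that has fewer than $m$ items and excess at most $r\dev(x)$.

\item \emph{Big items.} In an active block, big items are packed $g$ at a time into new bins, which are released at the end of the block. In a passive block, a big item goes into a \emph{reserve bin} with fewer than $g$ big items. At the start of every block $i\equiv b\pmod q$, the total number of reserve bins is raised to $\lfloor\gamma i\beta/(mg)\rfloor$.

\item \emph{Other tight items.} A tight item $x$ that is not used for a candidate goes into any bin that \emph{requests} it. These are the released bins with fewer than $m-1$ proper items and the reserve bins with fewer than $m-1-g$ tight items. If the previous block was active, a store of that block also requests $x$, provided it has fewer than $m$ items and its short items have total deviation at least $m\dev(x)$.
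\end{itemize}
\end{algo}

The packing is feasible for every list and all parameters. Bins with fillers or big items follow (P1) or (P3). Any $m-1$ short or tight items fit together. In a store or pool bin with $m$ items, the total deviation of the short items is at least that of the tight items.

\subsection{Competitive Ratio}

Fix a regular list and put $u=E-4$. We choose the parameters one after another, starting with
\[
a\equiv c_u,\qquad b\equiv u\pmod q .
\]
In particular, the last four blocks are idle.

\begin{lemma}[Pauses]\label{l:pause}
Blocks $E-2$, $E-1$ and $E$ are passive, and
\[
\sum_{i\le u\text{ passive}}y_i\ \le\ \frac3{\lambda^2}\sum_{i\text{ active}}y_i .
\]
\end{lemma}

\begin{proof}
The last three blocks use the counters $c_u,c_{u+1},c_{u+2}$, which lie in $\{c_u,c_u+1,c_u+2\}$.

A passive block $i\le u$ has $c_{i-2}=c_u$ or $c_{i-2}\le c_u-q+2$. If $i$ is the first block of the former kind, then $T_{i-2}$ and $T_u$ have the same level. So the blocks of this kind have total yield at most $T_u-T_{i-2}\le T_u/\lambda^2$. If $i$ is the last block of the latter kind, then $c_i\le c_u-q+4$. So the blocks of this kind have total yield at most $T_i\le(1+\lambda^{-2})^{5-q}T_u\le T_u/\lambda^2$. Hence the active blocks contribute at least $(1-2/\lambda^2)T_u$ to $T_u$, and the claim follows.
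\end{proof}

Call block $i$ \emph{late} if it is passive and $i>u$, and \emph{early} otherwise. Every early block has $i\le E-3$.

\begin{lemma}[Requests]\label{l:requests}
At the end, every ready store of an active block has $m$ items, every released bin has at least $m-1$ proper items, and every reserve bin has $m-1-g$ tight items.
\end{lemma}

\begin{proof}
We count the tight items taken by requests over the whole list. Stores take at most $EmZ_0$, released candidates at most $rN$, and reserve bins $O(m\lambda N/g)$. The bins for fillers and for the big items of active blocks take at most $m(2Y+E)$. By~\eqref{e:sizes}, the sum is at most $Nt^{1/2+o(1)}=o(\beta)$. Building candidates takes at most $\beta/s$ items per block.

Thus in each block other than the last, one of the $\lceil\beta/2\rceil$ tight items of least deviation is passed to \Har. At that moment no bin requests it. If the previous block was active, its ready stores must therefore have $m$ items. The other two claims follow from this moment in block $E-1$, because no bin is released and no reserve bin is created after the end of block $E-2$.
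\end{proof}

Let $Z=\lfloor\ell N/m\rfloor\le Z_0$. We \emph{mark} the $mZ$ tight items of largest deviation, breaking ties arbitrarily. They play the role of the high items in the lower bound. Let $D>0$ be the total deviation of the unmarked tight items, and put
\[
\theta=t^{0.1}D/N .
\]
At most $mZ+mNt^{-0.1}<\beta/2$ tight items have deviation above $\theta/m$. Therefore
\begin{equation}\label{e:theta}
\theta_i\le\theta\qquad\text{for all }i\le E-2 .
\end{equation}

\begin{lemma}[Choice of $P$]\label{l:pool}
There is a set $P\in\mathcal F$ with the following property for both values of $r$. After block $u$ the pool consists of $Z_0$ fixed bins, and each of them has $m$ items or excess at most $\theta$.
\end{lemma}

\begin{proof}
At most $4u/q+4$ of the first $u$ blocks are idle. By Lemma~\ref{l:regular}, the others contain at least $(1-2/\lambda)mN$ tight items. A round has at most $s(m+s)$ items, so these blocks contain at least $(1-3/\lambda)N/s$ rounds.

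The number of rounds with more than $(\ell+5)s$ marked items is at most
\[
\frac{\ell N}{(\ell+5)s}\le\Bigl(1-\frac5\lambda\Bigr)\frac Ns .
\]
The number of rounds whose unmarked items have total deviation above $\theta$ is at most $Nt^{-0.1}\le N/(\lambda s)$. This leaves at least $N/(\lambda s)$ rounds. In each of them, by Lemma~\ref{l:family}, some member of $\mathcal F$ selects only chunks without marked items. The resulting candidate is \emph{good}, meaning that its excess is at most $\theta$. Hence some $P\in\mathcal F$ produces at least
\[
\frac N{\lambda s|\mathcal F|}=\Omega\Bigl(\frac N{\lambda^7e^\ell}\Bigr)=\Omega\Bigl(\frac{\lambda^8N}\kappa\Bigr)
\]
good candidates, which is at least $Z_0$ by~\eqref{e:sizes}.

If no good candidate is ever released, the pool ends up consisting of good candidates. If one is released, then at that moment all pool bins with fewer than $m$ items are good. This remains true, because any later candidate that is not good is released at once. No candidate is built after block $u$.
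\end{proof}

Fix an optimal packing, and let $U$ be the number of its bins with at most $m-1$ proper items. A bin with $m+j$ proper items, where $j\ge0$, has size at most $1$ and hence satisfies
\begin{equation}\label{e:bin}
\sum_{x\text{ short}}\dev(x)\ \ge\ \frac jm+\sum_{x\text{ tight}}\dev(x).
\end{equation}
The next lemma shows that the optimum can only make $U$ small by using short items that the algorithm can exploit as well.

\begin{lemma}[Choice of $r$]\label{l:r}
For some choice of $r$, every pool bin ends with at least $m-1$ items, and the number $S_0$ of pool bins that end with $m$ items satisfies
\[
U+S_0+\sum_{i\text{ early}}\rho_i\ \ge\ Z .
\]
\end{lemma}

\begin{proof}
For $r=1$ the first claim always holds. Call a short item \emph{strong} if its deviation is at least $\theta$, and \emph{weak} otherwise.

Consider an early block $i$ with $\rho_i<Z_0$. By~\eqref{e:theta}, one of its stores has fewer than $m$ items and deviation below $\theta$ throughout the block. So every short item is assigned to a store whose deviation is still below $\theta$. This has two consequences for such a block:
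\begin{enumerate}
\item[(i)] its strong items go to distinct stores, so $\rho_i$ is at least their number;
\item[(ii)] its weak items have total deviation less than $2\theta Z_0$, which is less than $D/E$ by~\eqref{e:sizes}.
\end{enumerate}

\emph{Case 1: There are at least $Z-U$ strong items.} Take $r=1$. By Lemma~\ref{l:pool}, every strong item of a late block completes a pool bin, unless all $Z_0$ pool bins are already complete. Together with (i), this shows that $S_0+\sum_{i\text{ early}}\rho_i$ is at least $Z_0$ or at least the number of strong items.

\emph{Case 2: There are fewer than $Z-U$ strong items.} Discard the optimal bins that contain a strong item or have at most $m-1$ proper items. These are fewer than $Z$ bins, with fewer than $mZ$ tight items. The tight items in the remaining bins therefore have total deviation at least $D$. By~\eqref{e:bin}, so do the weak items. Hence the weak items of some block $i$ have total deviation at least $D/E$.

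If block $i$ is early, then $\rho_i=Z_0$ by (ii), and we take $r=1$. If it is late, take $r=\lceil\sqrt t\rceil$. By Lemma~\ref{l:regular}, the short items of deviation below $\theta/r$ contribute at most $4\lambda Dt^{-0.4}\le D/(2E)$. So block $i$ contains at least
\[
\frac D{2E\theta}\ge Nt^{-0.1-o(1)}\ge rZ_0
\]
weak items of deviation at least $\theta/r$. By Lemma~\ref{l:pool}, each of them enters the pool as long as some pool bin has fewer than $m$ items. Thus $S_0=Z_0$.
\end{proof}

\begin{theorem}\label{t:sh}
On every regular list, SH achieves~\eqref{e:goal} for some choice of $P,r,a,b,\gamma$.
\end{theorem}

\begin{proof}
It remains to choose $\gamma$. From the start of block $u$ on, the reserve bins have
\[
Q=g\lfloor\gamma u\beta/(mg)\rfloor
\]
places for big items. Since $N/2\le u\beta/m\le N$, consecutive values of $\gamma$ change $Q$ by at most $2N/\lambda$, and the largest value gives $Q\ge9\lambda N$. Let $X$ be the number of big items in late blocks, and take the largest $\gamma$ with $Q\le X$. Then all $Q$ places are filled.

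By Lemmas~\ref{l:requests} and~\ref{l:r}, every bin outside \Har{} ends with $m-1$ or $m$ proper items. Let $S$ be the number of those with $m$, and let $n$ be the number of proper items in the list. Let $\Gamma$ be the total surplus of all big items, and $\Gamma'$ that of the big items passed to \Har. No filler is passed to \Har, and short, tight and loose items have weight at most $1/(m-1)$. Therefore
\begin{equation}\label{e:cost}
\mathrm{SH}(I)\le\frac{n-S}{m-1}+\Gamma'+t+1 .
\end{equation}
We distinguish two cases according to $\Pi:=S/(m-1)+\Gamma-\Gamma'$.

\emph{Case 1: $\Pi\ge6\lambda N/t^2$.} A short item satisfies $1/(m-1)-w(x)\le1/t^2+\dev(x)$. By Lemma~\ref{l:regular},
\[
\frac n{m-1}+\Gamma\le w(I)+\frac{5\lambda N}{t^2}.
\]
So~\eqref{e:cost} gives $\mathrm{SH}(I)\le w(I)-\lambda N/t^2+t+1$, which implies~\eqref{e:goal}.

\emph{Case 2: $\Pi<6\lambda N/t^2$.} By Lemma~\ref{l:requests}, the active blocks have total yield at most $\Pi$. By Lemma~\ref{l:pause}, the passive blocks $i\le u$ then have total yield $O(N/(\lambda t^2))$. Thus they contain $O(N/\lambda)$ big items, and their values $\rho_i$ sum to $O(N/t)$. Lemmas~\ref{l:requests} and~\ref{l:r} now give
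\[
U+S\ge Z-O(N/t).
\]
Every big item in a reserve bin contributes at least $1/m^2$ to $\Pi$, so $Q<7\lambda N$. Hence $\gamma$ is not the largest value, and $X-Q\le2N/\lambda$. In total, $O(N/\lambda)$ big items are passed to \Har, and $\Gamma'=O(N/t^2)$.

Finally, summing~\eqref{e:bin} over the optimal bins with at least $m$ proper items and using Lemma~\ref{l:regular} yields $n\le mN-U+mN/t^2$. Substituting into~\eqref{e:cost},
\begin{align*}
\mathrm{SH}(I)&\le\frac m{m-1}N-\frac{U+S}{m-1}+O\Bigl(\frac N{t^2}\Bigr)\\
&\le\Bigl(1+\frac1t\Bigr)N-\frac{\ell N}{m^2}+O\Bigl(\frac N{t^2}\Bigr).
\end{align*}
Since $m=t+O(\lambda)$, we have $\ell/m^2=(\ell-o(1))/t^2$, and~\eqref{e:goal} follows.
\end{proof}

\section{Parallel \textsc{Selective Harmonic}}\label{s:parallel}

\subsection{Competitive Ratio for SH as \boldmath $k$-Copy Online Algorithm}

For an estimate $\nu$, let $\mathcal A_\nu$ consist of \Har{} and, for every possible $m$, of the three algorithms of Lemma~\ref{l:irregular} and all instances of SH. There are $O(\lambda)$ values of $m$, two values of $r$, $O(\lambda^6)$ pairs $(a,b)$, $O(\lambda^2)$ values of $\gamma$ and $O(\lambda^4e^\ell)$ sets $P$. So $\mathcal A_\nu$ has $J=O(\lambda^{13}e^\ell)$ members, where $J$ does not depend on $\nu$. If $\nu$ is too small for Section~\ref{s:sh}, we let all $J$ members be \Har.

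\begin{proof}[Proof of Theorem~\ref{t:main}]
The right-hand inequality follows from Theorem~\ref{t:lower}. For bounded $\kappa$, the left-hand inequality follows from $G_k(t)\ge0$ by increasing $C$. So let $\kappa$ be large, and put $K=\lceil4\lambda\rceil$, so that $\tau^K\ge t^4$.

We use one copy for each pair $(i,j)$ with $0\le i<K$ and $1\le j\le J$. These are $O(\lambda^{14}e^\ell)=O(\kappa/\lambda)$ copies, hence at most $k$. Copy $(i,j)$ uses the estimates $\nu_z=\tau^{i+zK}$ for $z=0,1,\dots$. An item belongs to \emph{stage $z$} if $z$ is least such that the total size up to and including this item is below $\tau\nu_z$.

In stage $z$, the copy simulates the $j$-th member of $\mathcal A_{\nu_z}$ on the whole list from its beginning. It packs the items of the stage into fresh bins, grouped as in the simulation. If the simulation exceeds $6\tau\nu_z$ bins, the copy finishes the stage by Next Fit. Thus stage $z$ always uses $O(\tau\nu_z)$ bins.

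Given a $t$-list $I$ with $N=\opt(I)$ sufficiently large, choose $i$ and $z$ with $\nu_z\le\size(I)<\tau\nu_z$. By Section~\ref{s:sh}, the $j$-th member of $\mathcal A_{\nu_z}$ achieves~\eqref{e:goal} on $I$ for some $j$. It uses at most $2N\le6\tau\nu_z$ bins, so copy $(i,j)$ follows it to the end. The earlier stages of this copy use $O(\tau\nu_z/t^4)=O(N/t^3)$ bins in total. Hence $G_k(t)\ge\ell-O(1)$.
\end{proof}

\subsection{Comparison to Related Algorithms}

For $t\ge3$, all items are small in the classification of~\cite{FGKS}, and PH3 with the correct parameter $r_L=0$ is Next Fit. Its ratio is at most $1+1/(t-1)$. By Theorem~\ref{t:main}, no replacement with any number of copies lowers the overhead $1/(t-1)$ by more than a fraction $(1+o(1))(\ln t)/t$ as $t\to\infty$. SH attains this fraction with $t$ copies.

Theorem~\ref{t:main} also shows how slowly the limit is approached. For $3\le k\le t$,
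\[
R_k(t)-\inf_jR_j(t)=\frac{\ln(t/k)+O(\sqrt{\ln t})}{t^2}.
\]
For fixed $\alpha\in(0,1]$ and $t\to\infty$, the best algorithms with $\lceil t^\alpha\rceil$ copies thus obtain a fraction $\alpha+o(1)$ of the attainable gain. In the values reported for PH3 on unrestricted lists~\cite{FGKS}, each bit of advice roughly halves the distance to the limit $3/2$. On small items, the optimal gain is to leading order only linear in the number of bits, up to $\log_2t$ bits.

\section{Conclusion}

For items of size at most $1/t$, we determined the optimal gain of $k$ parallel online algorithms as $\lambda+O(\sqrt\lambda)$, where $\lambda=\ln\min\{k,t\}$. The lower bound uses only items arbitrarily close to $1/(t+1)$ and lists with a fixed optimum, so knowing the optimum does not help against it.

Several questions remain. Is the next term of the gain of order $\sqrt\lambda$, as in our lower bound? What is $G_2(t)$ for large $t$? Finally, can an adversary that spoils all copies at once also give strong bounds depending on $k$ for unrestricted item sizes?

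\end{document}
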